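# Solving Two-Stage Stochastic Linear Programs by a Strongly Polynomial Number of Small Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a randomized decomposition method that solves two-stage stochastic linear programs exactly, for arbitrary real data. Suppose there are $N$ scenarios and each stage has at most $d$ rows and columns. The expected number of passes through the scenarios is $d^{O(1)}N\log N$, and every linear program solved on the way has $d^{O(1)}$ rows and columns. No input length or condition number enters these bounds. The result is a reduction: it counts the small linear programs and leaves their solution to a subroutine. Any strongly polynomial subroutine, whatever its exponent, gives a total of $d^{O(1)}N^2\log N$ expected arithmetic operations.

## 1. Introduction

We consider the two-stage problem with $N$ scenarios,

$$
\begin{aligned}
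\min\quad & c^Tx+\sum_{k=1}^N q_k^Ty_k\\
\text{s.t.}\quad & Ax=b,\quad x\ge 0,\\
& T_kx+W_ky_k=h_k,\quad y_k\ge0,\quad k=1,\dots,N.
\end{aligned}\tag{1.1}
$$

The probabilities have been absorbed into the costs $q_k$. The matrix $A$ is $m_0\times n_0$ with $m_0\le n_0$. Each $W_k$ is $m_1\times n_1$ and has full row rank, which can be arranged by adding slacks. The data are otherwise arbitrary real numbers. We put $d=n_0+n_1$ and assume $N,n_1\ge2$. The dual of (1.1) is the block-angular program

$$
\begin{aligned}
\max\quad & b^T\pi_0+\sum_{k=1}^N h_k^T\pi_k\\
\text{s.t.}\quad & A^T\pi_0+\sum_{k=1}^N T_k^T\pi_k\le c,\qquad W_k^T\pi_k\le q_k,\quad k=1,\dots,N.
\end{aligned}\tag{1.2}
$$

A decomposition method replaces (1.1) by a sequence of small problems. The known bounds on its work are of three kinds.

- The L-shaped method [14] and its multicut version [1] terminate finitely, but their iteration bounds are exponential in the dimensions.
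- The variant of Karmarkar's algorithm due to Birge and Qi [2] takes $O((n_0+Nn_1)L)$ iterations, where $L$ is the input length. Later interior point methods are nearly linear in $N$ [10] but still depend on the precision. The methods of [13] and [6] depend on subdeterminants or condition numbers.
- Multidimensional search [16], [11], [4] gives bounds that are independent of the numerical data and can be nearly linear in $N$. They are exponential in $n_0$.

In this paper we obtain a bound that is independent of the data and polynomial in all the dimensions. A *pass* means solving the $N$ recourse problems at one first-stage vector or direction.

**Theorem 1.1.** *There is a randomized algorithm that finds optimal solutions of (1.1) and (1.2), or determines that (1.1) is infeasible or unbounded. Its answer is always correct. In expectation it uses*

1. *$d^{O(1)}N\log N$ passes;*
2. *$d^{O(1)}N\log N$ other linear programs, each with $d^{O(1)}$ rows and columns;*
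3. *$d^{O(1)}N^2\log N$ further arithmetic operations.*

The theorem does not by itself give a strongly polynomial algorithm, since (1.1) contains general linear programming in dimension $n_0$. It shows that the scenarios add only a nearly quadratic factor to the cost of linear programming in dimension $d^{O(1)}$. A recent preprint [17] announces a strongly polynomial algorithm for general linear programs, with exponent 50. Applied directly to (1.1), its bound grows like $N^{50}$. Used as the subroutine in Theorem 1.1, it would give $d^{O(1)}N^2\log N$. We have not verified [17], and no proof below uses it.

Our method stores one dual vertex for each scenario. It adds up the resulting linear bounds exactly and samples only the remaining nonlinear parts. The sampled problem either yields the optimum or points to a stored vertex with a slack that is much too large. In Section 2 we show how to choose the vertices so that a scenario can be corrected in this way only polynomially often. Section 3 gives the decomposition algorithm and its complexity. Section 4 recovers a dual solution and completes the proof of Theorem 1.1. Section 5 contains consequences and special cases.

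Several ingredients are borrowed. The doubling of weights is Clarkson's [3]. His argument applies directly to the worst-case cost, whose minimum is determined by $n_0+1$ scenarios, whereas the expected cost depends on all of them. Importance sampling of scenarios appears in [7], and a stored linearization for each summand in [9]. The basis used in Lemma 3.2 is a standard tool in sampling for regression [8]. Lemma 2.1 is a multiplicative analogue of a lemma of Goemans reported in [12], and Algorithm 2.1 resembles the look-ahead Newton method of [5].

Throughout, $\log$ has base 2. We count additions, subtractions, multiplications, divisions, comparisons and random bits. The linear programming subroutine reports infeasibility, or returns a ray of negative cost, or returns an optimal solution. When we need an optimal vertex, lexicographic minimization supplies one with one more call per variable.

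## 2. Updating the Multiplier of One Scenario

In this section we drop the index $k$ and write $n=n_1$. Suppose that the polyhedron of dual slacks

$$S=\{s\ge0:\ s=q-W^T\pi\text{ for some }\pi\}$$

is nonempty. Since $W$ has full row rank, $s$ determines $\pi$. Each vertex of $S$ comes from a basis $B$ of $W$, and

$$
s_j=\det\begin{pmatrix}W_B&W_j\\ q_B^T&q_j\end{pmatrix}\Big/\det W_B.\tag{2.1}
$$

We hold a vertex $s$ of $S$, while a point $s^*\in S$ is fixed but unknown. From time to time we receive a *report*, which is an index $j$ with $s_j>0$. The report is *true* if

$$s_j^*\le s_j/(2n),\tag{2.2}$$

and *false* otherwise. After each report we may change the vertex. We want a rule under which only polynomially many reports can arrive before a false one occurs.

True reports give upper bounds on $s^*$. Merely respecting these bounds may gain only a constant factor at each report. We therefore guess that each bound will fall again by the factor by which it has recently fallen. The following lemma limits how often such a factor can be squared, whatever the data.

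**Lemma 2.1.** *Let $P_1,Q_1,\dots,P_R,Q_R$ be integer polynomials in $\nu$ variables. Suppose each has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $C$. Suppose none vanishes at $\xi\in\mathbb R^\nu$, and the numbers $\lambda_i=\log|P_i(\xi)/Q_i(\xi)|$ satisfy*

$$\lambda_1\ge1,\qquad\lambda_{i+1}\ge2\lambda_i.\tag{2.3}$$

*Then*

$$2^R\le(R\Delta+1)^\nu\,\bigl(R\log(2C)+2\bigr).\tag{2.4}$$

*Proof.* By induction, $\lambda_i-\sum_{i'<i}\lambda_{i'}\ge1$. Hence the sums of the $\lambda_i$ over two different index sets differ by at least 1. For $I\subseteq\{1,\dots,R\}$ put

$$\Phi_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i.$$

The $2^R$ numbers $|\Phi_I(\xi)|$ are positive, and any two differ by a factor of at least 2. In any nonempty collection of them, the largest exceeds the sum of the others. So no nontrivial combination of the $\Phi_I$ with coefficients $0,\pm1$ vanishes at $\xi$.

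It follows that the $2^{2^R}$ sums of subfamilies of $\{\Phi_I\}$ are distinct polynomials. Each has degree at most $R\Delta$ and integer coefficients of absolute value at most $(2C)^R$. There are at most $\bigl(2(2C)^R+1\bigr)^{(R\Delta+1)^\nu}$ such polynomials. Taking logarithms gives (2.4). ∎

We apply the lemma with the entries of $W$ and $q$, and one further number $\zeta>0$, as the variables. Consider a ratio of two positive vertex coordinates, or of one such coordinate and $\zeta$. By (2.1), it has the required form with

$$\nu\le n^2+n+1,\qquad\Delta\le2n+2,\qquad C\le((n+1)!)^2.$$

By (2.4), there is an integer $R=O(n^2\log n)$, depending only on $n$, that bounds the length of every sequence (2.3) of logarithms of such ratios. We fix this $R$ and put

$$M=n(R+1)(nR+1)+1=O(n^6\log^2n).\tag{2.5}$$

**Algorithm 2.1**

1. Put $u_j=\bar u_j=\infty$ for all $j$, and let $s$ be any vertex of $S$.
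2. Wait for a report $j$. If it is the $M$th report since Step 1, go to Step 1. Otherwise, if $u_j=\infty$, put $\bar u_j=s_j/(2n)$. In either case put $u_j=s_j/(2n)$.
3. Let $s$ be an optimal vertex of
$$\min\Big\{\sum_{i:\,u_i<\infty}\frac{\bar u_i}{u_i^2}\,s_i:\ s\in S\Big\}.\tag{2.6}$$
If the value is at most $n$, go to Step 2.
4. (Reset.) Put $\bar u=u$ and let $s$ be an optimal vertex of the new (2.6). If the value is at most $n$, go to Step 2. Otherwise go to Step 1.

**Theorem 2.2.** *Let $s^*\in S$. Between two consecutive executions of Step 1 there are at most $M$ reports, and at least one of them is false.*

*Proof.* The first claim is enforced by Step 2. For the second, start at Step 1, ignore the limit of $M$ reports, and suppose that all reports are true. We show that Step 4 never returns to Step 1 and that there are fewer than $M$ reports.

By (2.2) we always have $s^*\le u$. Just after a reset, $s^*$ therefore has value at most $n$ in (2.6). So Step 4 always continues to Step 2.

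*Reports between resets.* While we wait in Step 2, $s_j\le nu_j^2/\bar u_j$ for every $j$ with $u_j<\infty$. A report of such a $j$ replaces $u_j$ by at most $u_j^2/(2\bar u_j)$. It therefore replaces $\mu_j=\log(\bar u_j/u_j)$ by at least $2\mu_j+1$. In particular, $u_j$ and $\bar u_j$ never increase, and $\mu_j$ is either 0 or at least 1.

The number $\bar u_j/u_j$ is a ratio of two positive vertex coordinates. Between resets, the positive values of $\mu_j$ satisfy (2.3), so there are at most $R$ of them. Allowing one report with $u_j=\infty$, each index is reported at most $R+1$ times between resets.

*Resets.* When a reset is triggered, $s^*$ has value greater than $n$ in (2.6). So some $j$ satisfies

$$u_j^2/\bar u_j<s_j^*\le u_j.\tag{2.7}$$

Charge the reset to this $j$, and put $\varphi_j=\log(\bar u_j/s_j^*)$. By (2.7) we have $\mu_j>0$, so $\varphi_j\ge\mu_j\ge1$ before the reset. Also by (2.7), $\bar u_j/s_j^*>(u_j/s_j^*)^2$, so the reset at least halves $\varphi_j$.

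The quantity $\varphi_j$ never increases. Its values just before the resets charged to $j$, read backwards, therefore satisfy (2.3). Each is the logarithm of a vertex coordinate divided by $\zeta=2ns_j^*$. Hence at most $R$ resets are charged to $j$.

There are thus at most $nR$ resets, and at most $n(R+1)(nR+1)=M-1$ reports. ∎

## 3. The Decomposition Algorithm

In this section we assume that (1.1) is feasible and that the slack polyhedron $S_k$ of every scenario is nonempty. Each scenario runs its own copy of Algorithm 2.1 and holds a vertex $s_k=q_k-W_k^T\pi_k$.

Let $X=\{x\ge0:Ax=b\}$. To treat points and rays of $X$ together, we write $z=(x,t)$ with $t\in\{0,1\}$, $Ax=tb$ and $x\ge0$. Define

$$\ell(z)=c^Tx+\sum_{k=1}^N\pi_k^T(th_k-T_kx),$$

$$g_k(z)=\min\{s_k^Ty:\ W_ky=th_k-T_kx,\ y\ge0\}\in[0,\infty].\tag{3.1}$$

Problem (3.1) is the recourse problem written with reduced costs. The cost of a first-stage decision $x\in X$ in (1.1) is

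$$F(x)=\ell(x,1)+\sum_{k=1}^Ng_k(x,1).\tag{3.2}$$

Let $p$ be a positive probability vector on the scenarios, unrelated to their original probabilities. A *sample* is a list $k_1,\dots,k_r$ of independent draws from $p$. Its *master problem* is

$$\min_{x\in X}\ \ell(x,1)+(1-\varepsilon)\Gamma(x,1),\qquad\text{where }\ \Gamma(z)=\frac1r\sum_{i=1}^r\frac{g_{k_i}(z)}{p_{k_i}}.\tag{3.3}$$

This is a feasible two-stage linear program with $r$ scenarios. We use the parameters

$$\varepsilon=\frac1{144\,n_1M},\qquad\delta=\frac{\varepsilon}{8(n_0+1)},\qquad\kappa=\Big\lceil\frac2\varepsilon\ln\frac1\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac{\log N}{\delta}\Big\rceil.$$

The sample size $r$ is fixed in Lemma 3.1.

A *trial* with distribution $p$ consists of the following operations.

(i) Draw $\kappa$ independent samples and solve their master problems. Select one of least value, and let $\Gamma$ refer to it.

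(ii) If the selected problem is unbounded, take a ray $z=(x,0)$ with $\ell(z)+(1-\varepsilon)\Gamma(z)<0$. Otherwise take $z=(x,1)$, where $x$ is its lexicographically smallest optimal solution.

(iii) Solve (3.1) at $z$ for every $k$, obtaining an optimal $y_k$ whenever $g_k(z)<\infty$. If $t=1$ and $F(x)<\infty$, *record* $x$.

(iv) Put
$$H=\{k:\ g_k(z)>p_k\Gamma(z)/\delta\},\qquad G=\sum_{k\notin H}g_k(z).$$
*Accept* the trial if
$$p(H)\le2\delta\quad\text{and}\quad G\le(1+\varepsilon)\Gamma(z).\tag{3.4}$$

Here $p(H)=\sum_{k\in H}p_k$, and we use the same notation for other weights.

**Algorithm 3.1.** Carry out $2MN$ *phases*. Then return the recorded point of least cost $F$, if there is one. A phase consists of these steps.

1. Put $w_k=1$ for all $k$.
2. Carry out $J$ *rounds*. In each round, take $p$ proportional to $w$, repeat trials until one is accepted, and double $w_k$ for all $k$ in its set $H$.
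3. Choose one of the $J$ accepted trials uniformly at random. If it has $G>0$, draw a pair $(k,j)$ with $k\notin H$, with probability $(s_k)_j(y_k)_j/G$. Send the report $j$ to scenario $k$.

The vertices $s_k$, and hence $\ell$ and the $g_k$, change only at the end of a phase.

We use the following form of the theorem of Vapnik and Chervonenkis [15]. Suppose a family of sets has VC dimension at most $v$, and take

$$r\ge C_0\eta^{-2}\bigl(v\log(v/\eta)+\log(1/\beta)\bigr)$$

independent draws, where $C_0$ is an absolute constant. Then, with probability at least $1-\beta$, the sample frequency of every set in the family is within $\eta$ of its probability.

**Lemma 3.1.** *There is a sample size $r=d^{O(1)}$, independent of $N$, for which every trial is accepted with probability at least $1/2$.*

*Proof.* Consider the sets $\{k:g_k(z)>\tau p_k\}$ for $(z,\tau)\in\mathbb R^{n_0+2}$. We have $g_k(z)\le\tau p_k$ exactly when some basic solution of (3.1) is nonnegative and costs at most $\tau p_k$. This is decided by at most $(n_1+1)2^{n_1}$ homogeneous linear inequalities in $(z,\tau)$.

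A list of $K$ such inequalities has at most $(K+1)^{n_0+2}$ patterns of truth values. If $v$ scenarios are shattered, then

$$2^v\le\bigl(v(n_1+1)2^{n_1}+1\bigr)^{n_0+2},$$

so the VC dimension is $O(d^2)$.

Choose $r$ for $\eta=\varepsilon\delta$ and $\beta=1/(2\kappa)$. With probability at least $1/2$, all $\kappa$ samples have all their frequencies correct to within $\eta$. Suppose this happens, and write $\Gamma=\Gamma(z)$, which is finite.

The sample frequency of $H$ is at most $\delta$ by Markov's inequality, and is zero if $\Gamma=0$. Hence $p(H)\le\delta+\eta\le2\delta$. Moreover,

$$G\le\int_0^{\Gamma/\delta}p\bigl(\{k:g_k(z)>\tau p_k\}\bigr)\,d\tau\le\Gamma+\eta\,\Gamma/\delta=(1+\varepsilon)\Gamma.\qquad∎$$

For the next two lemmas, suppose that (1.1) has a finite optimal value $F^*$. Let $x^*$ be the lexicographically smallest optimal first-stage decision. It exists because $x\ge0$. Fix an optimal solution $\pi^*$ of (1.2) and put $s_k^*=q_k-W_k^T\pi_k^*$. Throughout the algorithm, reports are called true or false with respect to these $s_k^*$.

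Fix a phase. The error of the multiplier stored by scenario $k$ is the linear form

$$e_k(z)=(\pi_k^*-\pi_k)^T(th_k-T_kx).$$

For every feasible $y$ in (3.1),

$$e_k(z)=s_k^Ty-s_k^{*T}y.\tag{3.5}$$

By dual feasibility and strong duality,

$$\ell(z)+\sum_ke_k(z)=tF^*+\Big(c-A^T\pi_0^*-\sum_kT_k^T\pi_k^*\Big)^Tx\ \ge\ tF^*.\tag{3.6}$$

The next lemma assigns each scenario a weight that measures the harm done by leaving it out. These weights are used only in the analysis.

**Lemma 3.2.** *There are $\sigma_k\ge0$ with $\sum_k\sigma_k\le2(n_0+1)$ such that:*

*(a) $|e_k(z)|\le\sigma_k\sum_i|e_i(z)|$ for all $k$ and $z$;*

*(b) if $x\in X$, $\ell(x,1)\le F^*$ and $x$ is lexicographically smaller than $x^*$, then $g_k(x,1)>0$ for some $k$ with $\sigma_k\ge1$.*

*Proof.* The function $\|z\|=\sum_i|e_i(z)|$ is a norm on the quotient of $\mathbb R^{n_0+1}$ by the common kernel of the $e_i$. Choose a basis $z_1,\dots,z_\nu$ in its unit ball with largest absolute determinant. By Cramer's rule, the coordinates of any $z$ in this basis are at most $\|z\|$ in absolute value. So the numbers $\sigma_k=\sum_i|e_k(z_i)|$ satisfy (a), and their sum is at most $\nu\le n_0+1$.

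The points $x$ described in (b) form a convex set $Y$. The sets $C_k=\{x:g_k(x,1)=0\}$ are also convex. By (3.2), a point common to $Y$ and all the $C_k$ would be optimal and lexicographically smaller than $x^*$, so there is none. By Helly's theorem, some $n_0+1$ or fewer of the $C_k$ already have no common point in $Y$. Add 1 to $\sigma_k$ for these indices. ∎

We say that a phase *succeeds* if it records $x^*$ or sends a true report.

**Lemma 3.3.** *Whatever the stored vertices are, a phase fails with probability at most $1/(8M)$.*

*Proof.* We first show that the trial chosen in Step 3 is likely to have a low master value and a small $\sigma(H)$. We then show that these two properties make success likely.

*The master value.* Put $G^*=\sum_kg_k(x^*,1)$. For a single sample, $\Gamma(x^*,1)$ has expectation $G^*$. It therefore exceeds $(1+\varepsilon)G^*$ with probability at most $1/(1+\varepsilon)$.

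Call a trial *low* if at least one of its samples has $\Gamma(x^*,1)\le(1+\varepsilon)G^*$. A trial fails to be low with probability at most $(1+\varepsilon)^{-\kappa}\le\varepsilon$. By Lemma 3.1, the accepted trial of any round fails to be low with probability at most $2\varepsilon$. The same then holds for the chosen trial.

In a low trial, some master problem has value at most $\ell(x^*,1)+(1-\varepsilon^2)G^*=F^*-\varepsilon^2G^*$. Hence

$$\ell(z)+(1-\varepsilon)\Gamma(z)\le t\,(F^*-\varepsilon^2G^*),\quad\text{strictly if }t=0.\tag{3.7}$$

*The set $H$.* By (3.4), the total weight after $J$ rounds is at most $N(1+2\delta)^J$. Each $w_k$ is therefore doubled at most $\log N+3\delta J\le4\delta J$ times. So each scenario lies in the set $H$ of the chosen trial with probability at most $4\delta$, and

$$\mathbb E\,\sigma(H)\le4\delta\cdot2(n_0+1)=\varepsilon.\tag{3.8}$$

*The report.* Suppose that the chosen trial is low and that $\theta=\sigma(H)\le1/4$. Put

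$$D=\sum_{k\notin H}s_k^{*T}y_k\ge0.$$

By (3.5),

$$\sum_{k\notin H}e_k(z)=G-D,\qquad\sum_{k\notin H}|e_k(z)|\le G+D.$$

By Lemma 3.2(a),

$$\sum_{k\in H}|e_k(z)|\le\frac{\theta}{1-\theta}\sum_{k\notin H}|e_k(z)|\le2\theta(G+D).$$

Substituting these into (3.6) gives

$$(1-2\theta)D\le\ell(z)-tF^*+(1+2\theta)G.\tag{3.9}$$

First suppose $G>0$. By (3.7) and (3.4),

$$\ell(z)-tF^*\le-\frac{1-\varepsilon}{1+\varepsilon}\,G\le-(1-2\varepsilon)G.$$

Then (3.9) yields $D\le4(\varepsilon+\theta)G$. A pair $(k,j)$ gives a false report only if $(s_k)_j<2n_1(s_k^*)_j$. The probability of drawing such a pair is at most

$$2n_1D/G\le8n_1(\varepsilon+\theta).$$

Now suppose $G=0$. Then (3.9) gives $\ell(z)\ge tF^*$. Together with (3.7), this forces

$$t=1,\qquad\Gamma(z)=0,\qquad G^*=0,\qquad\ell(z)=F^*.$$

The selected master problem thus has value $F^*$, and $x^*$ is one of its optimal solutions. So $x$ is lexicographically at most $x^*$. Since $\Gamma(z)=0$, the set $H$ contains every $k$ with $g_k(z)>0$. If $x\ne x^*$, Lemma 3.2(b) would give $\theta\ge1$. Hence $x=x^*$, and the trial has recorded it.

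Thus, given a low chosen trial with $\theta\le1/4$, the phase fails with probability at most $8n_1(\varepsilon+\theta)$. This bound exceeds 1 when $\theta>1/4$, so it holds for every low trial. By (3.8), the total probability of failure is at most

$$2\varepsilon+16n_1\varepsilon\le18n_1\varepsilon=\frac1{8M}.\qquad∎$$

**Theorem 3.4 (Complexity).** *Suppose that (1.1) is feasible and every $S_k$ is nonempty. Algorithm 3.1 makes $O(n_0n_1M^2N\log N)$ passes in expectation, and its expected work satisfies the three bounds of Theorem 1.1. If (1.1) has a finite optimum, the algorithm returns an optimal first-stage decision with probability at least $1/2$.*

*Proof.* Suppose the optimum is finite, and let $f$ be the number of failed phases. By Lemma 3.3, $\mathbb Ef\le2MN/(8M)=N/4$.

Suppose $x^*$ is never recorded. Then every false report comes from a failed phase. By Theorem 2.2, the copies of Algorithm 2.1 return to Step 1 at most $f$ times in all. They therefore receive at most $M(N+f)$ reports. Every successful phase sends a report, so

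$$2MN\le f+M(N+f)\le MN+2Mf.$$

Thus $f\ge N/2$, which has probability at most $1/2$.

The work bound does not need a finite optimum. By Lemma 3.1, the expected number of trials is at most $4MNJ=O(n_0n_1M^2N\log N)$. The costs are as follows.

| work | frequency | expected cost |
|---|---|---|
| form $\ell$ | once per phase | $O(Nd^2)$ operations |
| draw the samples and form the masters | once per trial | $d^{O(1)}N$ operations |
| solve the masters | once per trial | at most $\kappa+n_0$ linear programs with $O(rd)$ rows and columns |
| solve (3.1) for all $k$ | once per trial | one pass |
| compute $F$, $H$, $G$ and the weights | once per trial | $O(Nd^2)$ operations |
| draw and process a report | once per phase | $O(Nd)+d^{O(1)}$ operations, and $O(d)$ linear programs with $O(d)$ rows and columns |

Since $M$, $\kappa$ and $r$ are $d^{O(1)}$, the three bounds follow. ∎

## 4. Dual Solutions

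Algorithm 3.1 does not certify its answer. A second run, on a perturbed problem, produces a solution of (1.2) and hence a certificate.

Let $\bar x$ be the returned point, and let $\bar y_k$ be optimal recourse decisions at $\bar x$. Let $\Pi$ be the set of feasible points of (1.2) that are complementary to $(\bar x,\bar y)$. It is nonempty exactly when $(\bar x,\bar y)$ is optimal.

Let $U$ be the least power of 2 with $U\ge2(N2^{n_1})^{n_0+1}$. Draw vectors $\rho_k$ whose entries are independent and uniform in $\{1,\dots,U\}$, and consider

$$
\begin{aligned}
\min\quad & c^Tx+\sum_kq_k^Ty_k\\
\text{s.t.}\quad & Ax=0,\qquad T_kx+W_ky_k=W_k\rho_k,\quad k=1,\dots,N,\\
& x_j\ge0\ \text{ if }\bar x_j=0,\qquad (y_k)_j\ge0\ \text{ if }(\bar y_k)_j=0.
\end{aligned}\tag{4.1}
$$

The point $x=0$, $y_k=\rho_k$ is feasible, and the dual feasible region is $\Pi$. Splitting the free variables puts (4.1) in the form (1.1), with the dimensions at most doubled. Its slack polyhedra are nonempty because each $\bar y_k$ is optimal at $\bar x$. So Theorem 3.4 applies to (4.1).

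Call scenario $k$ *degenerate at $x$* if $W_k\rho_k-T_kx$ lies in the span of fewer than $m_1$ columns of $W_k$.

**Lemma 4.1.** *With probability at least $1/2$, no $x$ has more than $n_0$ degenerate scenarios.*

*Proof.* Fix $n_0+1$ scenarios and, for each, a set of fewer than $m_1$ columns. There are at most $(N2^{n_1})^{n_0+1}$ such choices. For each chosen $k$, take $a_k\ne0$ orthogonal to its chosen columns.

The $n_0+1$ vectors $T_k^Ta_k$ in $\mathbb R^{n_0}$ satisfy a relation $\sum_k\alpha_kT_k^Ta_k=0$ with $\alpha\ne0$. If the choice is realized at some $x$, then $\sum_k\alpha_ka_k^TW_k\rho_k=0$. This is a nontrivial linear equation in $\rho$, because each $W_k$ has full row rank. It holds with probability at most $1/U$. Summing over the choices proves the lemma. ∎

**Algorithm 4.1**

1. Apply Algorithm 3.1 to (1.1), obtaining $(\bar x,\bar y)$.
2. Draw $\rho$ and apply Algorithm 3.1 to (4.1). At the returned point, find an optimal basic solution and an optimal multiplier $\pi_k$ for each recourse problem of (4.1) in split form.
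3. Let $E$ be the set of scenarios whose basic solution has fewer than $m_1$ positive entries. If $|E|\le n_0$, look for a point of $\Pi$ that agrees with $\pi_k$ for all $k\notin E$. This is one linear program with $O(d^2)$ rows and columns.
4. If such a point is found, return it together with $(\bar x,\bar y)$. If any step has failed, start again.

**Theorem 4.2.** *If (1.1) has a finite optimum, Algorithm 4.1 returns optimal solutions of (1.1) and (1.2) after at most 8 attempts in expectation.*

*Proof.* Any returned pair is feasible and complementary, and hence optimal.

With probability at least $1/8$, both runs of Algorithm 3.1 return optimal points and the event of Lemma 4.1 occurs. Then $|E|\le n_0$. For $k\notin E$, complementary slackness with a nondegenerate basic solution determines the optimal multiplier uniquely. Every optimal dual solution of (4.1) therefore agrees with $\pi_k$ outside $E$. Such a solution lies in $\Pi$, so Step 3 succeeds. ∎

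*Proof of Theorem 1.1.* It remains to detect infeasibility and unboundedness.

First test whether $X$ is empty. If it is not, replace each $W_k$ by $(W_k,I,-I)$ and minimize the sum of the new variables. This problem has a finite optimum, so Theorem 4.2 applies. Its value is zero exactly when (1.1) is feasible.

Now suppose (1.1) is feasible. If some $S_k$ is empty, then (1.2) is infeasible and (1.1) is unbounded. Otherwise replace $b$ and all $h_k$ by zero, and add the constraint $\sum_jx_j\le1$. This problem is feasible. It is bounded because its first-stage region is compact and each recourse cost has a linear lower bound. Its value is negative exactly when (1.1) is unbounded.

In the remaining case, apply Algorithm 4.1 to (1.1). In all, we solve at most three problems with $N$ scenarios and dimensions $O(d)$. Theorems 3.4 and 4.2 give the stated bounds. ∎

## 5. Consequences and Special Cases

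**(1) Arithmetic complexity.** Suppose that every linear program with at most $n$ rows and columns can be solved in $\mathcal T(n)$ arithmetic operations. Then (1.1) can be solved in an expected number

$$d^{O(1)}\,\mathcal T\bigl(d^{O(1)}\bigr)\,N^2\log N$$

of operations. Conversely, (1.1) includes general linear programs. So a bound of $d^{O(1)}N^2\log N$ expected operations holds for (1.1) if and only if linear programs can be solved in a polynomial expected number of operations.

For rational data, all numbers have polynomial length provided the subroutine returns answers of polynomial length. Indeed, the only quantities carried between phases are vertices of the $S_k$, their coordinates divided by $2n_1$, counters, and the best recorded point.

**(2) Block-angular programs.** Consider a linear program with at most $d$ linking constraints and $N$ blocks, each with at most $d$ variables and constraints. It can be written as (1.2) with dimensions $O(d)$. Theorem 1.1 solves it within the same bounds whenever it has an optimal solution.

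**(3) Simple and network recourse.** The large exponent in (2.5) is needed only for general $W_k$. In Algorithm 2.1, successive reports of an index $j$ since Step 1 occur at values of $s_j$ that fall by a factor of at least 2.

If $W_k=(I,-I)$, each coordinate takes at most one positive value on the vertices of $S_k$. We may then take $M=n_1+1$, and Algorithm 3.1 makes $O(n_0n_1^3N\log N)$ passes in expectation.

If $W_k$ is totally unimodular, the vertex coordinates are combinations of the entries of $q_k$ with coefficients $0,\pm1$. By Goemans's lemma [12], a sequence of positive combinations of this kind, each at most half the preceding one, has length $O(n_1\log n_1)$. We may then take $M=O(n_1^2\log n_1)$.

We have not optimized the exponents of $d$, and we make no claim of practical efficiency. We do not know whether the factor $N^2$ can be reduced to nearly $N$ for arbitrary real data while keeping the dependence on $d$ polynomial.
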